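# AGREEMENT AS EVIDENCE: WHEN POOLED TRAINING LEAVES THE UNBIASED MODEL RECOVERABLE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Models trained on overlapping sources can jointly reveal what unbiased data would have shown. The known exact condition for this assumes that each model averages per-source quantities, which generally fails when a model minimizes a loss on pooled records. We study pooled training when at most $s$ sources are biased, each reweighting the population by factors between $e^{-B}$ and $e^{B}$.

We give an exact condition on the source records for recovering the unbiased model under all smooth, strongly convex losses. When it holds, a fixed collection with $m$ records per source has minimax squared error $\Theta(m^{-1})$. When it fails, the error stays bounded away from zero for ridge logistic regression with sufficiently large dimension and feature bound, provided parameters are released with noise of the order of their sampling error. For ridge Huber regression the same holds without noise.

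We then classify the nondegenerate analytic losses in this class, under noisy release and with every model using at least a fraction $\rho$ of the sources. If the per-record losses span a finite-dimensional space, $\Theta(s)$ models are necessary and sufficient, and all of them may contain biased sources. For every other such loss, some model must avoid all biased sources, and the number of models needed is $(1-\rho)^{-s}$ up to a polynomial factor. Choosing the models sequentially reduces this to $O(s^2)$.

## 1 INTRODUCTION

A trained model carries information about data that may no longer be available. If some of those data were selected with bias, several models with known sources may together determine the unbiased answer. Anonymous (2027) made this precise for models that report a label rate or a known mixture of per-source predictions. There, a biased source adds a term to every model that uses it, and the terms can be cancelled: outputs $p+u$, $p+v$ and $p+u+v$ determine $p$. A linear-algebraic condition decides recovery, and $2s+1$ models that each omit one source tolerate $s$ biased sources.

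Most models are not mixtures of this kind. A logistic classifier trained on three feedback sources minimizes one loss over their union, so the effect of each source depends on the other two. Anonymous (2027) leaves recovery from such models open. We ask: *which collections of models trained on pooled records determine the model that unbiased data would have produced?*

A two-model example shows what evidence remains. Train one model on a set $S$ of sources, and another on $S$ together with one unbiased source. Suppose that, with unlimited data, the two parameters agree. The gradients of both training risks vanish at that parameter, so by subtraction the gradient of the unbiased risk vanishes too. For a convex loss, both models are therefore correct, whatever $S$ contains.

Agreement thus propagates along affine combinations of training mixtures. It also reaches mixtures with negative weights, as long as these remain probability distributions, and how far it reaches depends on the strength of selection.

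The example raises two questions. Is agreement the only evidence available for all convex losses? And for which individual losses does cancellation survive? Our contributions are:

- **Which collections allow recovery.** We give an exact condition for recovery under all smooth, strongly convex losses, with matching risk bounds. Ridge logistic and Huber regression already require it, once the dimension and feature bound are large enough (with noisy release in the logistic case). The condition can change at a critical selection strength.
- **Which losses allow cancellation.** For a nondegenerate analytic loss in this class and noisy release, recovery is possible when every model contains a biased source only if the loss has finite rank, and finite rank suffices for a suitable collection. The number of models needed, each using a fixed fraction of the sources, is accordingly either linear or exponential in $s$.
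- **What sequential acquisition saves.** For every smooth, strongly convex loss, $O(s^2)$ such models suffice if they are chosen in $s+1$ rounds.

## 2 PROBLEM SETUP

Let $\ell(t,z)$ be the loss of a parameter $t\in\mathbb R^d$ on a record $z$, measurable in $z$. For a distribution $Q$, write

$$F_Q(t)=\int[\ell(t,z)-\ell(0,z)]\,dQ(z),\qquad t(Q)=\arg\min_t F_Q(t).$$

We call $\ell$ *regular* if:

- every $\ell(\cdot,z)$ is $\mu$-strongly convex with $M$-Lipschitz gradient, for fixed $0<\mu\le M$;
- $\sup_z\|\nabla\ell(0,z)\|<\infty$;
- $t(Q)$ is not the same for all $Q$.

The loss $(t-y)^2/2$ on a binary label gives a label rate. Our other examples have records $z=(u,y)$ with $\|u\|\le R$, a penalty $\lambda>0$, and

$$\ell(t,z)=\varphi(\langle u,t\rangle,y)+\tfrac\lambda2\|t\|^2. \tag{1}$$

*Logistic regression* has $\varphi(r,y)=\log(1+e^{-yr})$ with $y=\pm1$. *Huber regression* has $\partial_r\varphi(r,y)=\mathrm{clip}_{[-1,1]}(r-y)$ with $y\in\mathbb R$.

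There are $A$ sources. Fix $s\ge1$ and $B>0$. A *setting* consists of a population $P$, a set $T\subseteq[A]$ with $|T|\le s$, and source distributions satisfying

$$P_a=P\quad(a\notin T),\qquad e^{-B}P\le P_a\le e^{B}P\quad(a\in T). \tag{2}$$

Selection may depend on the whole record, including its features. The target is the *unbiased model* $\theta=t(P)$.

Each source supplies one block of $m$ independent records, and the blocks are independent. As in Anonymous (2027), the *source records* $C\in\{0,1\}^{L\times A}$ list the sources of $L$ models. Model $i$ uses $J_i\ge1$ sources, $W_{ia}=C_{ia}/J_i$, and models with a common source share its block.

Model $i$ is the empirical risk minimizer $\widehat t_i$ on its pooled blocks. Its population counterpart is $t_i=t(\sum_aW_{ia}P_a)$. The learner observes

$$V_i=\widehat t_i+\sigma m^{-1/2}\xi_i,$$

where the $\xi_i$ are independent standard Gaussian vectors. A fixed $\sigma>0$ represents optimization or release error comparable to sampling error. The case $\sigma=0$ is exact observation.

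The learner knows $C,\ell,s,B,\sigma$ and $m$. The minimax risk is

$$\mathcal R_C(m)=\inf_{\widehat\theta}\ \sup_{\text{settings}}\ \mathbb E\|\widehat\theta-\theta\|^2,$$

and recovery is *consistent* if this tends to zero. Constants in $\asymp$ may depend on everything except $m$.

## 3 CONDITIONS FOR RECOVERY AFTER POOLED TRAINING

### 3.1 WHICH PATTERNS OF AGREEMENT ARE POSSIBLE

Fix a candidate biased set $T$. For $x\in\mathbb R^T$, put $P_x=P+\sum_{a\in T}x_a(P_a-P)$. The population is $P_0$, and model $i$ pools $P_x$ with $x=W_{i,T}$. By (2), $P_x$ is a probability distribution throughout the polytope

$$\Delta_B=\Big\{x:\ \sum_{a\in T}\big((1-e^{-B})[x_a]_++(e^B-1)[-x_a]_+\big)\le1\Big\}. \tag{3}$$

This polytope contains all ordinary mixtures and shrinks as $B$ grows.

To compare two candidate sets $T$ and $T'$, possibly equal, take the nodes $[L]\cup\{*,*'\}$. The extra nodes stand for the two competing targets.

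- In the *view of $T$*, place model $i$ at $W_{i,T}$ and $*$ at $0$, and leave $*'$ unplaced.
- In the *view of $T'$*, place model $i$ at $W_{i,T'}$ and $*'$ at $0$, and leave $*$ unplaced.

A partition of the nodes describes which parameters agree. In a given view, let $E_\alpha$ be the affine hull of the placed points of block $\alpha$, which may be empty. The partition is *separable* in that view if there are affine functions $h_\alpha$, one per block, such that

$$h_\alpha<h_\beta\quad\text{on }E_\alpha\cap\Delta_B\qquad\text{for all }\beta\ne\alpha. \tag{4}$$

One can read $h_\alpha(x)$ as the risk of block $\alpha$'s parameter under $P_x$. Then (4) says that this parameter is best wherever agreement forces it to be stationary.

The pair $(T,T')$ is *ambiguous* if some partition that puts $*$ and $*'$ in different blocks is separable in both views. Let $\mathcal U_{s,B}(C)$ be the set of ambiguous pairs with $|T|,|T'|\le s$. It depends only on $C$, $s$ and $B$.

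**Theorem 1** (Recovery after pooled training)**.**

*(a) If $\mathcal U_{s,B}(C)=\varnothing$, then $\mathcal R_C(m)\asymp m^{-1}$ for every regular loss, every dimension and every $\sigma\ge0$.*

*(b) Suppose $\mathcal U_{s,B}(C)\ne\varnothing$. Let $\lambda>0$ and $d\ge L+2$, and let $R$ be large enough in terms of $C,s,B,\lambda$. Then $\mathcal R_C(m)\asymp1$ for all large $m$, both for logistic regression with any $\sigma>0$ and for Huber regression with any $\sigma\ge0$.*

For (a), take two settings with nearly equal outputs and cluster their parameters. If the clusters were far apart relative to their diameters, their risks would satisfy (4). We can therefore keep merging nearby clusters until the two targets meet.

For (b), a combinatorial pattern must be realized by one fixed learner, twice, with identical parameters and with selection strength at most $B$. We place the blocks at the vertices of a simplex. We then show that gradients of logistic or Huber records at these vertices generate a cone large enough to realize every separable partition. Appendix B gives both proofs.

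### 3.2 CHECKING THE CONDITION

For label rates, Anonymous (2027) proves that recovery is equivalent to $\kappa_s(W)>0$. This means that the all-ones vector $\mathbf 1$ lies in the span of no $2s$ columns of $W$. The next result locates our condition relative to that one. A set of sources *meets* a model if the model uses one of them.

**Proposition 1** (Checking and comparing the condition)**.**

*(a) Whether a given pair is ambiguous can be decided with $O(L^3)$ linear programs of polynomial size.*

*(b) If $T\cup T'$ fails to meet some model, then $(T,T')$ is not ambiguous.*

*(c) If $\kappa_s(W)=0$, or if some $s$ sources meet every model, then $\mathcal U_{s,B}(C)\ne\varnothing$ for every $B>0$.*

*(d) If $s=1$ and all $J_i$ are equal, then $\mathcal U_{1,B}(C)=\varnothing$ exactly when $\kappa_1(W)>0$.*

A candidate model can thus be screened before its output is seen, by appending its row and running the test. Unlike the linear condition, the answer can depend on $B$.

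**Proposition 2** (A critical selection strength)**.** *There is a collection of 22 models for which $\mathcal U_{2,B}(C)=\varnothing$ exactly when $e^B\le(5+\sqrt{33})/2$.*

In this collection, two groups of agreeing models span lines that cross at a mixture with a negative weight. Under weak selection that mixture is a distribution. It has a unique minimizer, so the two groups must agree with each other. Under stronger selection they need not.

### 3.3 MODELS WITHOUT CONVEXITY

Without convexity, a stationary point need not be a minimizer, and agreement need not extend to affine hulls. Call a pair *weakly ambiguous* if it is ambiguous when (4) is required only at the placed points of block $\alpha$. This notion does not involve $B$.

**Proposition 3** (General risk minimizers)**.** *Let the hypotheses form a metric space and let the loss be bounded. Consider settings in which the population and each model's pooled distribution $Q$ have a minimizer $t(Q)$ with*

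$$\tfrac\mu2\,\mathrm{dist}(t,t(Q))^2\le F_Q(t)-F_Q(t(Q))\le\tfrac M2\,\mathrm{dist}(t,t(Q))^2\quad\text{for all }t, \tag{5}$$

*where $F_Q$ now denotes expected loss.*

*(a) If no pair is weakly ambiguous, any two such settings satisfy $\mathrm{dist}(\theta,\theta')\le K\max_i\mathrm{dist}(t_i,t_i')$, with $K$ depending only on $L$ and $M/\mu$.*

*(b) Otherwise, for every $B>0$, there is a finite class under zero–one loss with two settings that satisfy (5) for some $\mu,M$, have $\theta\ne\theta'$, and give the same trained models with probability tending to one.*

Condition (5) holds for squared loss and the $L^2$ metric if the class contains the relevant regression functions and the input densities are bounded above and below. The class may consist of neural networks.

## 4 LOSSES, MODEL COUNTS, AND SEQUENTIAL ACQUISITION

Theorem 1 concerns all regular losses at once, and its lower bound uses high dimension. A particular loss may allow more, as label rates do. We now fix the loss, including its dimension and feature bound.

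The *rank* of $\ell$ is the dimension of the span of the functions $\ell(\cdot,z)-\ell(0,z)$. Finite rank means that the training objective depends on the data through finitely many averages. We call $\ell$ *analytic* if each $\ell(\cdot,z)$ is real-analytic on $\mathbb R^d$. We call it *nondegenerate* if, for some finitely supported $Q$, the gradients $\nabla\ell(t(Q),z)$ over the support of $Q$ span $\mathbb R^d$.

Ridge least squares with bounded data and logistic regression are both analytic and nondegenerate. The first has finite rank. The second has infinite rank for every $d\ge1$ and $R>0$ (Appendix D.1).

If models may be arbitrarily small, $2s+1$ single-source models suffice by Proposition 1(b). We consider instead models trained on a large share of the data. For $\rho\in(0,1)$, let $L_\ell(s,\rho)$ be the least size of a collection that allows consistent recovery and has $J_i\ge\rho A$ for all $i$. The number $A$ of sources may be chosen freely.

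**Theorem 2** (Linear or exponential)**.** *Let $\ell$ be regular, analytic and nondegenerate, and let $B>0$ and $\sigma>0$.*

*(a) If $\ell$ has finite rank, there is a constant $N_\ell$ depending only on $\ell$ such that*

$$2s+1\le L_\ell(s,\rho)\le N_\ell\,(2s+1).$$

*The upper bound is attained by models that all share a common set of at least $\rho A$ sources.*

*(b) If $\ell$ has infinite rank, then $\mathcal R_C(m)\asymp1$ for every collection in which some $s$ sources meet all models. Moreover, with $K_\rho$ depending only on $\rho$,*

$$(1-\rho)^{-s}\le L_\ell(s,\rho)\le K_\rho\,s^2\log(2s)\,(1-\rho)^{-s}.$$

*In both cases, the collections giving the upper bounds have risk $\Theta(m^{-1})$.*

For example, any two sources meet all the leave-one-out models of Anonymous (2027, Appendix G.2). For $s\ge2$, that collection recovers a label rate. Under noisy release it does not recover even a one-dimensional logistic model, however small $B$ is.

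The idea behind (b) is that a rule for extrapolating to the unbiased model can be iterated. If a perturbation of the data leaves the minimizers unchanged on a short run of mixtures, it leaves the next minimizer unchanged, and then those on an entire grid. The length of the run does not depend on the mesh, and this bounds the rank.

For (a), we dilute a common base with more and more additional sources. Finite rank makes the resulting paths of minimizers a finite-dimensional analytic family. A bounded number of points then determines a path stably.

The exponential cost comes from choosing all models before seeing any outputs.

**Theorem 3** (Sequential acquisition)**.** *Let $\ell$ be regular, $\sigma\ge0$, and $A\ge\max\{3s+1,(s+1)/(1-\rho)\}$. There is a procedure with $s+1$ rounds that acquires at most $(s+1)A$ models, each using at least $\rho A$ sources, and returns $\widehat\theta$ with*

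$$\|\widehat\theta-\theta\|\le10A\,\frac M\mu\,\max_i\|V_i-t_i\|,$$

*where the maximum is over the acquired models. Its risk is $O(m^{-1})$. It uses neither the loss nor $B$.*

For fixed $\rho$ and the smallest allowed $A$, this is $O(s^2)$ models. Each round acquires all leave-one-out models and discards the source whose omission gives the most unusual output (Appendix E).

## 5 RELATED WORK

The closest work is Anonymous (2027), from which we take the question, the source-record formulation and the minimax criterion. Its single-task condition adapts sparse-error separation (Fawzi et al., 2014) and needs outputs that are linear in the source weights, up to an approximation error. Pooled training has this linearity for Bayes-optimal models under cross-entropy or squared loss without covariate shift (Thudi et al., 2025). We treat risk minimizers for which it fails.

Other work on unreliable sources assumes different access. Konstantinov et al. (2020) compare the datasets themselves. Sahoo et al. (2022) minimize worst-case risk from one sample under bounded selection. Partition aggregation (Levine & Feizi, 2021) and consensus distillation (Narang et al., 2026) use agreement among models trained on separate parts of the data. In our setting the models overlap, and most may be biased.

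Property elicitation supplies the geometry. Level sets of risk minimizers are convex (Osband, 1985), and finite-valued minimizers correspond to power diagrams (Lambert & Shoham, 2009; Frongillo & Kash, 2021). Condition (4) is a power-diagram condition, and the construction in Proposition 3(b) is essentially that correspondence. The gradient matrices in Appendix B.2 are the cyclically monotone ones (Rockafellar, 1970). We add the comparison of two views, the role of $\Delta_B$, stability, and realization by fixed learners under bounded selection.

Theorem 2 parallels the Darmois–Koopman–Pitman theorem on sufficient statistics (Koopman, 1936; Pitman, 1936), although its hypothesis concerns minimizers rather than sufficiency. Its positive part uses the ideal-theoretic method for analytic families (Françoise & Yomdin, 1997); see also Sontag (2002) on identification from finitely many experiments. Theorem 3 is a black-box form of iterative filtering (Diakonikolas et al., 2019).

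## 6 DISCUSSION AND CONCLUSION

Source records remain informative after pooled training, but their role changes. For losses of finite rank, they let biased models reconstruct an unbiased one. Across smooth, strongly convex losses, an unbiased model must already be present, and the other models serve to identify it. Releasing each model's Hessian does not remove the obstruction, since the Hessians in our Huber construction agree across settings with probability tending to one.

Our results concern fixed collections. The stability constants may be large, and the limiting errors in the lower bounds may be small. The lower bounds for pooled training use selection that depends on features. The logistic bound in Theorem 1 and the lower bounds in Theorem 2 are proved only for $\sigma>0$. For one fixed loss of infinite rank we have a necessary condition and a sufficient one, and the exact condition in a fixed dimension remains open.

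## REFERENCES

Anonymous. Models as evidence: When collaboration makes bias correctable. Under review at ICLR, 2027.

R. N. Bhattacharya and R. Ranga Rao. *Normal Approximation and Asymptotic Expansions*. Wiley, 1976.

I. Diakonikolas, G. Kamath, D. Kane, J. Li, J. Steinhardt, and A. Stewart. Sever: A robust meta-algorithm for stochastic optimization. In *ICML*, 2019.

H. Fawzi, P. Tabuada, and S. Diggavi. Secure estimation and control for cyber-physical systems under adversarial attacks. *IEEE Transactions on Automatic Control*, 59(6), 2014.

J.-P. Françoise and Y. Yomdin. Bernstein inequalities and applications to analytic geometry and differential equations. *Journal of Functional Analysis*, 146, 1997.

R. Frongillo and I. Kash. General truthfulness characterizations via convex analysis. *Games and Economic Behavior*, 2021. arXiv:1211.3043.

R. C. Gunning and H. Rossi. *Analytic Functions of Several Complex Variables*. Prentice-Hall, 1965.

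N. Konstantinov, E. Frantar, D. Alistarh, and C. H. Lampert. On the sample complexity of adversarial multi-source PAC learning. In *ICML*, 2020.

B. O. Koopman. On distributions admitting a sufficient statistic. *Transactions of the AMS*, 39, 1936.

N. Lambert and Y. Shoham. Eliciting truthful answers to multiple-choice questions. In *ACM EC*, 2009.

A. Levine and S. Feizi. Deep partition aggregation: Provable defenses against general poisoning attacks. In *ICLR*, 2021.

A. Narang, A. Tajdini, C. Zhang, and J. Morgenstern. Defense via consensus: Mitigating subliminal learning through multi-teacher distillation. arXiv:2607.23394, 2026.

K. Osband. *Providing Incentives for Better Cost Forecasting*. PhD thesis, UC Berkeley, 1985.

E. J. G. Pitman. Sufficient statistics and intrinsic accuracy. *Proceedings of the Cambridge Philosophical Society*, 32, 1936.

R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

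R. Sahoo, L. Lei, and S. Wager. Learning from a biased sample. arXiv:2209.01754, 2022.

E. D. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *Journal of Nonlinear Science*, 12, 2002.

A. Thudi, E. Rovers, Y. Ruan, T. Thrush, and C. J. Maddison. MixMin: Finding data mixtures via convex minimization. In *ICML*, 2025.

A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

## GUIDE TO THE APPENDIX

Appendix A reduces the risk bounds to statements about population minimizers. Appendix B proves Theorem 1, and Appendix C proves Propositions 1–3. Appendices D and E prove Theorems 2 and 3. Coordinate vectors are written $\mathbf e_j$, and primes refer to a second setting.

## A FROM POPULATION MINIMIZERS TO RISK

Let $\ell$ be regular and put $g_0=\sup_z\|\nabla\ell(0,z)\|$. All minimizers have norm at most $g_0/\mu$, so $\mathcal R_C(m)$ is bounded. On that ball, per-record gradients have norm at most $g_1=g_0(1+M/\mu)$.

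The empirical gradient of model $i$ at $t_i$ has mean zero and averages $J_im$ independent vectors. By strong convexity, its norm is at least $\mu\|\widehat t_i-t_i\|$. Hence

$$\mathbb E\|\widehat t_i-t_i\|^2\le\frac{g_1^2}{\mu^2m},\qquad\mathbb E\|V_i-t_i\|^2\le\frac{g_1^2/\mu^2+d\sigma^2}{m}. \tag{A.1}$$

We also use the two-point bound (Tsybakov, 2009). If the observation laws in two settings have total variation distance $\mathrm{TV}$, then

$$\mathcal R_C(m)\ge\tfrac18\|\theta-\theta'\|^2(1-\mathrm{TV}). \tag{A.2}$$

**Lemma A.1** (Stability gives the parametric rate)**.** *Suppose there is a constant $K$ such that all pairs of settings satisfy*

$$\|\theta-\theta'\|\le K\max_i\|t_i-t_i'\|. \tag{A.3}$$

*Then $\mathcal R_C(m)\asymp m^{-1}$.*

*Proof.* Fix countably many settings whose vectors $(t_i)$ are dense among all attainable ones. Select the first whose residual $\max_i\|V_i-t_i\|$ is within $m^{-1/2}$ of the infimum, and return its target. By (A.3), the error is at most $K(2\max_i\|V_i-t_i\|+m^{-1/2})$. Now (A.1) gives the upper bound.

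For the lower bound, take $Q_0,Q_1$ with different minimizers, and put $Q_w=(1-w)Q_0+wQ_1$ and $\tau=t(Q_{1/2})$. The vector $g=\nabla F_{Q_1}(\tau)-\nabla F_{Q_0}(\tau)$ is nonzero, since otherwise $\tau$ would minimize both risks. As $\nabla F_{Q_{1/2+h}}(\tau)=hg$, we have

$$\|t(Q_{1/2+h})-\tau\|\ge\frac{|h|\,\|g\|}{M},\qquad\Big|\frac{dQ_{1/2+h}}{dQ_{1/2}}-1\Big|\le2|h|. \tag{A.4}$$

Compare the unbiased settings with populations $Q_{1/2}$ and $Q_{1/2+h}$, where $h=1/(4\sqrt{Am})$. The Kullback–Leibler divergence between the laws of all $Am$ records is at most $4Amh^2=1/4$. Pinsker's inequality and (A.2) finish the proof. □

**Lemma A.2** (Equal minimizers give constant risk)**.** *If $\sigma>0$ and two settings have $t_i=t_i'$ for all $i$ but $\theta\ne\theta'$, then $\mathcal R_C(m)\asymp1$.*

*Proof.* By (A.1), in either setting the vector $\sqrt m(\widehat t_i-t_i)_{i\in[L]}$ lies in a fixed ball with probability at least $1/2$. After the independent Gaussian noise is added, the density of $\sqrt m(V_i-t_i)_{i\in[L]}$ on the unit ball is at least some $c>0$ that does not depend on $m$. The centering is the same in both settings. Thus $1-\mathrm{TV}$ is bounded below, and (A.2) applies. □

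## B PROOF OF THE CHARACTERIZATION

### B.1 STABILITY WITHOUT AMBIGUOUS PAIRS

Assume $\mathcal U_{s,B}(C)=\varnothing$. There are finitely many views and sets of placed points, and $\Delta_B$ is compact. Hence there is a constant $\Lambda$ such that, for any block $\alpha$ in any view, every $x\in E_\alpha\cap\Delta_B$ can be written as

$$x=\sum_jc_jx_j,\qquad\sum_jc_j=1,\qquad\sum_j|c_j|\le\Lambda,$$

where the $x_j$ are placed points of $\alpha$.

Take two settings with biased sets $T,T'$, and put $\varepsilon=\max_i\|t_i-t_i'\|$. Attach the parameter $t_i$ to node $i$, $\theta$ to $*$, and $\theta'$ to $*'$.

Consider a partition that separates $*$ from $*'$, in which the parameters of each block have diameter at most some $\eta\ge\varepsilon$. Choose a parameter $\tau_\alpha$ from each block. We claim that

$$\|\tau_\alpha-\tau_\beta\|\le4\Lambda M\eta/\mu\quad\text{for some }\alpha\ne\beta. \tag{B.1}$$

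Suppose not. Fix either view, form $P_x$ from the corresponding setting, and define the affine functions $h_\alpha(x)=F_{P_x}(\tau_\alpha)$.

At a placed point $x_j$ of block $\alpha$, the minimizer of $F_{P_{x_j}}$ lies within $\eta+\varepsilon\le2\eta$ of $\tau_\alpha$. Therefore $\|\nabla F_{P_{x_j}}(\tau_\alpha)\|\le2M\eta$. The gradient is affine in $x$, so

$$\|\nabla F_{P_x}(\tau_\alpha)\|\le2\Lambda M\eta\qquad\text{for all }x\in E_\alpha\cap\Delta_B.$$

For these $x$, $P_x$ is a probability distribution, so $F_{P_x}$ is $\mu$-strongly convex. For $\beta\ne\alpha$, put $r=\|\tau_\beta-\tau_\alpha\|>4\Lambda M\eta/\mu$. Then

$$h_\beta(x)-h_\alpha(x)\ge\tfrac\mu2r^2-2\Lambda M\eta\,r>0.$$

The partition is thus separable in both views, which makes $(T,T')$ ambiguous. This contradiction proves (B.1).

Merging the two blocks in (B.1) leaves all diameters at most $(2+4\Lambda M/\mu)\eta$. Start from singletons with $\eta=\varepsilon$. After at most $L+1$ merges, $*$ and $*'$ share a block. This proves (A.3) with $K=(2+4\Lambda M/\mu)^{L+1}$, and Lemma A.1 gives Theorem 1(a). □

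### B.2 REALIZING AN AMBIGUOUS PAIR

Let $(T,T')$ be ambiguous, witnessed by a partition with blocks $\alpha\in[k]$, where $k\le L+2$. Write $\alpha(j)$ for the block of node $j$. We work in dimension $k$; larger dimensions follow by adding zero features.

**Lemma B.1** (Realization)**.** *For logistic or Huber regression with any $\lambda>0$ and a large enough $R$, there are $\delta>0$ and two settings, with biased sets $T$ and $T'$, such that*

$$t_i=t_i'=\delta\mathbf e_{\alpha(i)},\qquad\theta=\delta\mathbf e_{\alpha(*)},\qquad\theta'=\delta\mathbf e_{\alpha(*')}.$$

*All distributions in both settings have the same finite support. For Huber regression, the records are rational, and every residual at every $\delta\mathbf e_\alpha$ has magnitude at least $2$.*

*Proof.* We first work with unbounded features and choose $R$ at the end. For a record $z=(u,y)$, define the $k\times k$ matrix

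$$G(z)_{\alpha\beta}=\partial_r\varphi(u_\alpha,y)\,u_\beta.$$

Its row $\alpha$ is the unpenalized gradient at $\mathbf e_\alpha$. For logistic regression we use records with $y=1$ and write $\varphi(r)=\varphi(r,1)$. For Huber regression we use integer records with $|u_\alpha-y|\ge2$ for all $\alpha$. Let $\mathcal C$ be the closed convex cone generated by these matrices.

**Step 1: the cone of gradients.** We show that

$$\mathbf 1v^\top\in\mathcal C\ \text{ and }\ v\mathbf 1^\top\in\mathcal C\ \text{ for all }v\in\mathbb R^k,\qquad-\mathbf e_\alpha\mathbf e_\beta^\top\in\mathcal C\ \text{ for }\alpha\ne\beta. \tag{B.2}$$

For logistic regression, $\varphi'(0)=-1/2$, $\varphi''(1)>0$, $\varphi'(-\infty)=-1$ and $\varphi'(\infty)=0$. As $\epsilon\downarrow0$ and $r\to\infty$,

$$\begin{aligned}
\epsilon^{-1}G(\epsilon v)&\to-\tfrac12\mathbf 1v^\top,\\
\epsilon^{-1}\big[G(\mathbf 1+\epsilon v)-\varphi'(1)\,\mathbf 1(\mathbf 1+\epsilon v)^\top\big]&\to\varphi''(1)\,v\mathbf 1^\top,\\
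r^{-2}\,G\big(r^2\mathbf e_\beta+r(\mathbf 1-2\mathbf e_\alpha)\big)&\to-\mathbf e_\alpha\mathbf e_\beta^\top.
\end{aligned}$$

The first line puts the whole subspace $\{\mathbf 1v^\top\}$ in $\mathcal C$. The bracket in the second line therefore lies in $\mathcal C$, and (B.2) follows.

For Huber regression, $G(z)_{\alpha\beta}=\mathrm{sign}(u_\alpha-y)u_\beta$. We use three families of records.

- A very negative $y$ gives $G=\mathbf 1u^\top$ for any integer vector $u$.
- For $v\in\{\pm1\}^k$, the record $u=r\mathbf 1+2v$, $y=r$ gives $G/r\to v\mathbf 1^\top$.
- The record $u=r\mathbf e_\beta+2(\mathbf 1-2\mathbf e_\alpha)$, $y=0$ gives $G/r\to\mathbf 1\mathbf e_\beta^\top-2\mathbf e_\alpha\mathbf e_\beta^\top$.

Nonnegative combinations of these give (B.2).

**Step 2: the gradients we need.** Fix one view, say that of $T$. Let $\mathcal A$ be the space of affine functions on $\mathbb R^T$, and let $\Omega\subset\mathcal A$ be the open convex cone of those positive on $\Delta_B$. Take $h_\alpha$ from (4).

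For each $\alpha\ne\beta$, some $D_{\alpha\beta}\in\Omega$ equals $h_\beta-h_\alpha$ on $E_\alpha$. This is trivial if $E_\alpha$ is empty. Otherwise, suppose that the affine space $\mathcal S=\{g\in\mathcal A:g=h_\beta-h_\alpha\text{ on }E_\alpha\}$ misses $\Omega$. Then some linear functional is positive on $\Omega$ and nonpositive on $\mathcal S$. Scaled to equal one on the constant function $1$, it is evaluation at a point $x$. Positivity on $\Omega$ forces $x\in\Delta_B$, and boundedness above on $\mathcal S$ forces $x\in E_\alpha$. Then $h_\beta(x)\le h_\alpha(x)$, contradicting (4).

Set $D_{\alpha\alpha}=0$ and define $\Gamma\in\mathcal A^{k\times k}$ by

$$\Gamma_{\alpha\beta}=h_\beta-h_\alpha-D_{\alpha\beta}.$$

Row $\alpha$ of $\Gamma(x)$ vanishes for every $x\in E_\alpha$.

**Step 3: representing them by records.** Let $\mathcal K\subseteq\mathcal A^{k\times k}$ be the convex cone of finite sums $\sum_zp_zG(z)$ with $p_z\in\Omega$. Let $\mathcal O$ be the set of matrices with entries $g_\beta+f_\alpha-D_{\alpha\beta}$, where $f_\alpha,g_\beta\in\mathcal A$ are arbitrary, $D_{\alpha\alpha}=0$, and $D_{\alpha\beta}\in\Omega$ for $\alpha\ne\beta$.

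The set $\mathcal O$ contains $\Gamma$. It is open, being the image of an open set under a surjective linear map. Since $\mathcal A=\Omega-\Omega$, (B.2) shows that $\mathcal O$ lies in the closure of $\mathcal K$. In finite dimension a convex set and its closure have the same interior, so $\mathcal O\subseteq\mathcal K$.

Choose a polytope in $\mathcal O$ with $\Gamma$ in its interior, represent each vertex as an element of $\mathcal K$, and take convex combinations. This gives a finite set of records and a constant $N_0$ with the following property. Every matrix near $\Gamma$ equals $\sum_zp_zG(z)$ over these records, with affine weights satisfying $p_z\ge0$ and $\sum_zp_z\le N_0$ on $\Delta_B$.

**Step 4: normalization and the penalty.** Carry out Steps 2 and 3 in both views, with a common $N_0$. Let $\mathcal Z$ contain both finite sets and a record $z_0$ with $u=0$, so that $G(z_0)=0$. Fix a small $\epsilon>0$ and then a number $N>N_0+\epsilon|\mathcal Z|$.

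For any small $\eta>0$ and in each view, represent $\Gamma-\eta I-\epsilon\sum_{z\in\mathcal Z}G(z)$ as in Step 3. Add $\epsilon$ to every weight. Then add $N-\sum_zp_z$ to the weight of $z_0$, and divide all weights by $N$. The resulting weights satisfy

$$p_z\in\Omega\quad(z\in\mathcal Z),\qquad\sum_zp_z=1,\qquad\sum_zp_zG(z)=\frac{\Gamma-\eta I}{N}.$$

Define $P(z)=p_z(0)$ and $P_a(z)=p_z(\mathbf e_a)$ for $a\in T$. Then $P_x(z)=p_z(x)$. Positivity of $p_z$ at the points $\mathbf e_a/(1-e^{-B})$ and $-\mathbf e_a/(e^B-1)$ of $\Delta_B$ says exactly that $e^{-B}P(z)<P_a(z)<e^BP(z)$. Thus (2) holds.

Finally, choose a small rational $\delta>0$, take $\eta=N\lambda\delta^2$, and replace every feature vector $u$ by $u/\delta$. Let $R$ bound these finitely many vectors. Then

$$\nabla F_{P_x}(\delta\mathbf e_\alpha)=\frac{(\Gamma(x)-\eta I)^\top\mathbf e_\alpha}{N\delta}+\lambda\delta\,\mathbf e_\alpha=\frac{\Gamma(x)^\top\mathbf e_\alpha}{N\delta}.$$

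This vanishes on $E_\alpha$. In both views, the minimizer at every placed point of block $\alpha$ is therefore $\delta\mathbf e_\alpha$. The rescaled record has residual $u_\alpha-y$ there, which gives the last claim. □

Lemmas B.1 and A.2 prove Theorem 1(b) for $\sigma>0$.

### B.3 EXACT OBSERVATION OF HUBER MODELS

Let $\sigma=0$ and use the Huber settings of Lemma B.1. On a fixed neighborhood of $t_i$, every residual has magnitude greater than one and constant sign. The empirical gradient of model $i$ there is $\bar g_i+\lambda t$, where $\bar g_i$ is the pooled average of $\mathrm{sign}(\langle u,t_i\rangle-y)\,u$.

Since $\mathbb E\bar g_i=-\lambda t_i$, the point $-\bar g_i/\lambda$ lies in that neighborhood with probability tending to one. On this event, $\widehat t_i=-\bar g_i/\lambda$ and the empirical Hessian at $\widehat t_i$ is $\lambda I$. It therefore suffices to compare the two laws of $\bar g=(\bar g_i)_{i\in[L]}$.

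Group the $j$th records of all sources together. This writes $m\bar g$ as a sum of $m$ independent, identically distributed vectors. In the two settings, these vectors have the same mean and the same finite rational support. If the support is a single point, the laws coincide. Otherwise, translate a support point to the origin and use a basis of the lattice that the support generates.

We apply the lattice local limit theorem (Bhattacharya & Ranga Rao, 1976, §22) in the following form. Suppose a finitely supported law on $\mathbb Z^r$ has support differences that generate $\mathbb Z^r$. Then the $\ell^1(\mathbb Z^r)$ distance between its $m$-fold convolution and the Gaussian density with the same mean and covariance tends to zero.

The total variation distance between our two laws thus converges to that between two nondegenerate centered Gaussians, which is less than one. The same reasoning is used for label counts by Anonymous (2027, Appendix B.4). Now (A.2) completes the proof of Theorem 1(b). □

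## C CHECKING THE CONDITION AND ITS VARIANTS

We use two observations, valid in either view.

**Merging rule.** Two blocks whose affine hulls intersect inside $\Delta_B$ violate (4). Hence any two groups of nodes that each lie within a block of a separable partition, and whose hulls intersect in $\Delta_B$, lie in the same block.

**Ordering rule.** Suppose one affine function $r$ maps the nonempty sets $E_\alpha\cap\Delta_B$ to disjoint intervals. Then the partition is separable. To see this, number the intervals in increasing order, choose thresholds $c_1<c_2<\cdots$ between them, and put $h_j=\sum_{l<j}(c_l-r)$. Give a block with no placed point a large constant.

### C.1 PROOF OF PROPOSITION 1

(a) For a partition and a view, consider affine unknowns $h_\alpha$ and $D_{\alpha\beta}$. Require $D_{\alpha\beta}=h_\beta-h_\alpha$ at the placed points of $\alpha$, and $D_{\alpha\beta}\ge0$ at the vertices of $\Delta_B$. For each ordered pair $\alpha\ne\beta$, test whether this system has a solution with $D_{\alpha\beta}\ge1$ at those vertices.

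If all tests succeed, the sum of the solutions satisfies (4). If the test for $(\alpha,\beta)$ fails, every separable coarsening joins $\alpha$ and $\beta$. Indeed, a separable coarsening that kept them apart would pull back to a solution, by Step 2 of Lemma B.1 and rescaling.

Start from singletons and merge a failing pair, in either view, until none remains. The result is the finest partition separable in both views, so $(T,T')$ is ambiguous exactly when it separates $*$ from $*'$. There are at most $L+1$ merges, and each stage uses $O(L^2)$ tests.

(b) Such a model is placed at $0$ in both views. The merging rule joins it to both $*$ and $*'$.

(c) Suppose $\kappa_s(W)=0$. Then $Wv-Wv'=\mathbf 1$ for vectors $v,v'$ supported on sets $T,T'$ of size at most $s$. Assign the value $(Wv)_i$ to model $i$, the value $0$ to $*$, and the value $1$ to $*'$. Partition the nodes by value. The ordering rule applies with $r(x)=\langle v,x\rangle$ in the first view and $r(x)=1+\langle v',x\rangle$ in the second.

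Suppose instead that $T$ meets every model. Take $T'=T$, group the models by their points $W_{i,T}\ne0$, and keep $*$ and $*'$ as singletons. The nonempty hulls are distinct points, so the ordering rule applies with a generic linear function.

(d) One direction is (c). For the other, suppose $\kappa_1(W)>0$. Then no column of $C$ is all ones, and no two columns are complementary. By (b), we need only consider $T=\{a\}$ and $T'=\{c\}$ that together meet every model.

Among these two sources, some model uses only $c$, some uses both, and some uses only $a$. Call them $i_1,i_2,i_3$. Consecutive nodes of the chain $*,i_1,i_2,i_3,*'$ occupy the same point in one of the two views, because the $J_i$ are equal. The merging rule joins $*$ to $*'$. □

### C.2 PROOF OF PROPOSITION 2

For each $j\in\{1,2,3,4\}$, take five models, each using source $j$ and five sources that appear nowhere else. Call them the $j$-models. Add the two models $Y_1=\{1,3,5\}$ and $Y_2=\{1,2,3\}$.

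A set of at most four sources that omits $j$ misses one of the five $j$-models. By Proposition 1(b), an ambiguous pair must therefore split $\{1,2,3,4\}$ into two pairs. The definition is symmetric in $T,T'$, and the collection is symmetric under exchanging sources 1 and 3. Two cases remain.

*Case $T=\{1,3\}$, $T'=\{2,4\}$.* The 1-models, the 3-models and $Y_1$ avoid $T'$, so they join $*'$. In the view of $T$ they lie at $(1/6,0)$, $(0,1/6)$ and $(1/3,1/3)$. Their hull is the whole plane, which contains $*$. This pair is never ambiguous.

*Case $T=\{1,2\}$, $T'=\{3,4\}$.* Coinciding points force three groups:

$$X=\{*,\text{ 3-models, 4-models}\},\qquad X'=\{*',\text{ 1-models, 2-models}\},\qquad Y=\{Y_1,Y_2\}.$$

In the view of $T$, the hull of $X'$ is the line $x_1+x_2=1/6$, and the hull of $Y$ is the line $x_1=1/3$. They cross at $(1/3,-1/6)$. This point lies in $\Delta_B$ exactly when

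$$\tfrac13(1-e^{-B})+\tfrac16(e^B-1)\le1,\qquad\text{that is,}\qquad e^B\le\tfrac12(5+\sqrt{33}).$$

If it does, $X'$ and $Y$ merge. In the view of $T'$, their hull contains $(0,0)$ and $(1/3,0)$, and hence the point $(1/6,0)$ of the 3-models. So $X$ merges with them, and the pair is not ambiguous.

If it does not, apply the ordering rule to $\{X,X',Y\}$, with $r$ the sum of the two coordinates. In the view of $T$, the images are $\{0\}$, $\{1/6\}$, and an interval that contains $1/3$ but not $1/6$. In the view of $T'$, they are $\{1/6\}$, $\{0\}$ and $\{1/3\}$. The pair is ambiguous. □

### C.3 PROOF OF PROPOSITION 3

(a) Repeat the merging argument of Appendix B.1 with the same functions $h_\alpha$. At a placed point of block $\alpha$, the minimizer is within $2\eta$ of $\tau_\alpha$. If $r=\mathrm{dist}(\tau_\alpha,\tau_\beta)>2\eta(1+\sqrt{M/\mu})$, then (5) gives

$$h_\beta-h_\alpha\ge\tfrac\mu2(r-2\eta)^2-\tfrac M2(2\eta)^2>0$$

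at that point. This replaces (B.1) and yields $K=(4+2\sqrt{M/\mu})^{L+1}$.

(b) Take a witnessing partition with $k$ blocks and $k$ classifiers with the discrete metric. Records have features $u\in\{0,1\}^k$ and label zero, and classifier $\alpha$ predicts $u_\alpha$.

In each view, make the features independent, with means $1/2+\epsilon h_\alpha(0)$ under $P$ and $1/2+\epsilon h_\alpha(\mathbf e_a)$ under $P_a$. For small $\epsilon>0$, (2) holds. The risk of classifier $\alpha$ under $P_x$ is $1/2+\epsilon h_\alpha(x)$, so it is the unique minimizer at each placed point of block $\alpha$.

Uniqueness in a finite class gives (5). By the law of large numbers, model $i$ equals $\alpha(i)$ with probability tending to one in both settings. The targets $\alpha(*)$ and $\alpha(*')$ differ. □

## D PROOF OF THE DICHOTOMY

### D.1 THE TWO EXAMPLES

Ridge least squares is quadratic in $t$, so its rank is finite.

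For logistic regression, take $u=r\mathbf e_1$ and $y=1$ with $0<r\le R$. The second derivative of the loss in $t_1$ is $r^2\varphi''(rt_1)+\lambda$. Its complex poles nearest the origin are $\pm i\pi/r$. Among finitely many distinct values of $r$, the largest contributes a pole that no other shares. These functions are therefore linearly independent, and the rank is infinite.

Both losses are nondegenerate: take $Q$ uniform on the features $\pm R\mathbf e_j$ with a fixed nonzero label, for which $t(Q)=0$.

### D.2 RECOVERY WITHOUT AN UNBIASED MODEL FORCES FINITE RANK

Let $T$, with $|T|\le s$, meet every model. Write $\sum_{a\in T}W_{ia}=n_i/N$ with integers $1\le n_i\le N$.

**Lemma D.1** (Rank bound)**.** *Let $\ell$ be regular, analytic and nondegenerate. If any two settings with the same $(t_i)$ have the same $\theta$, then $\ell$ has rank at most $dN^d+1$.*

*Proof.* Let $Q_0$ witness nondegeneracy, and let $\mathcal Z$ be any finite set of records containing its support. For a signed measure $\nu$ on $\mathcal Z$ of total mass zero, put $g_\nu=\int\nabla\ell(\cdot,z)\,d\nu(z)$. These functions form a finite-dimensional space $\mathcal G$. The losses of the records in $\mathcal Z$ span a space of dimension at most $\dim\mathcal G+1$. Since $\mathcal Z$ is arbitrary, it suffices to show that $\dim\mathcal G\le dN^d$.

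**Step 1: one extrapolation.** Let $P$ and $P+ND$ be strictly positive distributions on $\mathcal Z$ whose ratio lies strictly between $e^{-B}$ and $e^B$. We claim that, for $g\in\mathcal G$,

$$g\big(t(P+jD)\big)=0\ \text{ for }j=1,\dots,N\quad\Longrightarrow\quad g\big(t(P)\big)=0. \tag{D.1}$$

Give every source in $T$ the distribution $P+ND$. Model $i$ then pools $P+n_iD$. Write $g=g_\nu$, and add $\epsilon\nu$ to the population and to every source. For small $\epsilon>0$ this is another setting.

Every risk gradient changes by $\epsilon g$, which vanishes at each $t_i$. So no $t_i$ changes, and by hypothesis neither does $\theta=t(P)$. Hence $\nabla F_P(\theta)+\epsilon g(\theta)=0$, which proves (D.1).

**Step 2: a cube of populations.** By the implicit function theorem, $Q\mapsto t(Q)$ is continuously differentiable, with derivative

$$\nu\mapsto-\nabla^2F_Q(t(Q))^{-1}g_\nu(t(Q)).$$

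At $Q_0$ this map is onto $\mathbb R^d$, as the directions $\nu=\delta_z-Q_0$ show. It remains onto at a nearby strictly positive $Q$.

Choose directions $D_1,\dots,D_d$ that it maps to a basis. Scale them so that $Q^x=Q+\sum_jx_jD_j$ is strictly positive for all $x\in[0,1]^d$. By the inverse function theorem, the set $\{t(Q^x):x\in[0,1]^d\}$ has nonempty interior.

**Step 3: propagation over a grid.** Suppose $\dim\mathcal G>dN^d$, and fix a norm on $\mathcal G$. For a large integer $q$, consider the grid $\{0,1/q,\dots,1\}^d$. Its *corner* consists of the $N^d$ points whose coordinates all exceed $1-N/q$. Vanishing at the corresponding minimizers imposes at most $dN^d$ linear conditions. Some $g_q\in\mathcal G$ of norm one therefore satisfies $g_q(t(Q^x))=0$ on the corner.

Any other grid point $x$ has a coordinate $x_j\le1-N/q$, so its next $N$ neighbors in direction $j$ belong to the grid. For large $q$, (D.1) applies with $P=Q^x$ and $D=D_j/q$, uniformly in $x$. Downward induction on $\sum_jx_j$ gives $g_q(t(Q^x))=0$ on the entire grid.

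Along a subsequence, $g_q$ converges to some $g\in\mathcal G$ of norm one, uniformly on compact sets. Then $g(t(Q^x))=0$ for all $x\in[0,1]^d$. The analytic function $g$ vanishes on an open set, so it is zero. This is a contradiction. □

For a loss of infinite rank, Lemmas D.1 and A.2 give the first claim of Theorem 2(b).

### D.3 COUNTING MODELS FOR INFINITE RANK

**Lower bound.** Draw $s$ sources independently and uniformly. A given model avoids all of them with probability at most $(1-\rho)^s$. If $L<(1-\rho)^{-s}$, some draw meets every model, and recovery fails by Appendix D.2.

**Upper bound.** Take $A=\lceil8s^2/(1-\rho)\rceil$ and $J=\lceil\rho A\rceil$. Set aside $2s+1$ reserve sources. A uniform $J$-subset of the remaining sources avoids any given $s$ of them with probability at least

$$\Big(\frac{(1-\rho)A-4s}{A}\Big)^s\ge(1-\rho)^s\Big(1-\frac1{2s}\Big)^s\ge\tfrac12(1-\rho)^s.$$

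A union bound over at most $A^s$ sets gives a family of at most $1+2s(\log A)(1-\rho)^{-s}$ such subsets in which every $T$ with $|T|\le s$ is avoided by some member. For each member $S$, include the model on $S$ and the $2s+1$ models on $S\cup\{a\}$, with $a$ in the reserve. This gives the stated number of models.

Given $(T,T')$, choose a member $S$ that avoids $T$ and a reserve source $a\notin T\cup T'$. In the view of $T$, the models $S$ and $S\cup\{a\}$ both lie at $0$, so they join $*$. In the view of $T'$, they lie at $x$ and $Jx/(J+1)$ for some $x$. The hull of these two points contains $0$, so they also join $*'$. No pair is ambiguous, and Theorem 1(a) applies. □

### D.4 COUNTING MODELS FOR FINITE RANK

**Lower bound.** Suppose $L\le2s$. The vector $\mathbf 1=W\mathbf 1$ is a combination of at most $2s$ columns of $W$. So $Wv-Wv'=\mathbf 1$ for vectors $v,v'$ with at most $s$ nonzero entries each. With $Q_w$ as in Lemma A.1, compare

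$$P=Q_{1/2},\quad P_a=Q_{1/2+hv_a}\qquad\text{and}\qquad P'=Q_{1/2+h},\quad P_a'=Q_{1/2+h+hv_a'}.$$

By (A.4), for small $h>0$ both are settings and their targets differ. Every model pools the same distribution in both, so Lemma A.2 applies. This is the splitting construction of Anonymous (2027), applied to distributions.

**Upper bound.** We need a sampling inequality for analytic families.

**Lemma D.2** (Sampling an analytic family)**.** *Let $\mathcal P\subset\mathbb R^r$ be compact, and let $\Phi$ be a real-analytic function on a neighborhood of $[0,1]\times\mathcal P$. There is an $N$ such that, for any distinct $w_1,\dots,w_N\in[0,1]$, some constant $K$ satisfies*

$$\max_{w\in[0,1]}|\Phi(w,p)|\le K\max_j|\Phi(w_j,p)|\qquad\text{for all }p\in\mathcal P.$$

*Proof.* We use the theorem on division with bounds (Gunning & Rossi, 1965, Theorem II.D.2), in the following form. Let $f_1,\dots,f_q$ be holomorphic on a neighborhood $U$ of $p_0$. There are a smaller neighborhood $U'$ and a constant $K'$ such that every bounded holomorphic $f$ on $U$ whose germ at $p_0$ lies in the ideal $(f_1,\dots,f_q)$ satisfies

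$$|f|\le K'\sup_U|f|\,\sum_j|f_j|\quad\text{on }U'.$$

Extend $\Phi$ to a bounded holomorphic function on $D\times U$. Here $D$ is a connected complex neighborhood of $[0,1]$, and $U$ is a complex neighborhood of $\mathcal P$.

Fix $p_0\in\mathcal P$. Let $I$ be the ideal of germs at $p_0$ generated by the functions $\Phi(w,\cdot)$ with $w\in[0,1]$. The ring of germs is Noetherian, so finitely many of these functions generate $I$.

In fact $\Phi(w,\cdot)\in I$ for every $w\in D$. Let $\mathfrak m$ be the maximal ideal. The image of $\Phi(w,\cdot)$ in the finite-dimensional quotient by $I+\mathfrak m^n$ is holomorphic in $w$ and vanishes on $[0,1]$. It therefore vanishes on $D$. By Krull's intersection theorem, $\bigcap_n(I+\mathfrak m^n)=I$, which gives the claim.

Division with bounds now yields

$$\sup_{w\in D}|\Phi(w,p)|\le K''\max_{w\in[0,1]}|\Phi(w,p)| \tag{D.2}$$

for $p$ near $p_0$. By compactness, one constant $K''$ works for all $p\in\mathcal P$.

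Normalize each nonzero $\Phi(\cdot,p)$ to have maximum modulus one on $[0,1]$. By (D.2) and Montel's theorem, the closure $\Psi$ of the normalized functions is compact under locally uniform convergence on $D$. It does not contain zero. By Hurwitz's theorem and compactness, there is an $N$ such that every $\psi\in\Psi$ has fewer than $N$ zeros in $[0,1]$.

For distinct $w_1,\dots,w_N$, the continuous function $\psi\mapsto\max_j|\psi(w_j)|$ is then positive on $\Psi$, and so is bounded below. This proves the lemma. □

Now let $\ell$ have finite rank, and let $\mathcal V$ be the span in the definition of rank. The closure $\mathcal F$ of $\{F_Q\}$ in $\mathcal V$ is a compact convex set of $\mu$-strongly convex analytic functions.

Fix a ball that contains all their minimizers in its interior. Every $f\in\mathcal V$ close enough to $\mathcal F$ is strongly convex on this ball and has a unique critical point $t(f)$ there. By the analytic implicit function theorem, $t(f)$ is analytic in $f$. Hence

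$$\Phi(w;f,g,f',g')=t\big((1-w)f+wg\big)-t\big((1-w)f'+wg'\big)$$

is analytic near $[0,1]\times\mathcal F^4$. Apply Lemma D.2 to each coordinate, and let $N_\ell$ be the largest resulting $N$.

Take a base of $J$ sources and $2s+1$ further disjoint groups of $N_\ell$ sources each, with $J$ large enough that $J\ge\rho A$. For each group and each $j\le N_\ell$, include the model on the base together with the first $j$ sources of that group. This gives $N_\ell(2s+1)$ models.

For any two settings, some group avoids $T\cup T'$. Let $Q,Q'$ be the pooled distributions of the base in the two settings, and put $w_j=J/(J+j)$. The $j$th model of that group pools $(1-w_j)P+w_jQ$ in the first setting and $(1-w_j)P'+w_jQ'$ in the second.

With $p=(F_P,F_Q,F_{P'},F_{Q'})$, each $\Phi(w_j;p)$ is thus one of the differences $t_i-t_i'$, while $\Phi(0;p)=\theta-\theta'$. Lemma D.2 gives (A.3), and Lemma A.1 completes the proof of Theorem 2. □

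## E PROOF OF THE SEQUENTIAL BOUND

Start with $S_0=[A]$. In each round $r=0,\dots,s$:

1. For every $a\in S_r$, acquire the model on $S_r\setminus\{a\}$ and call its output $V_{r,a}$.
2. Among balls centered at one of these outputs and containing more than half of them, take one of least radius. Call its center $c_r$.
3. Put $D_r=\max_a\|V_{r,a}-c_r\|$. Delete a maximizing source from $S_r$ to obtain $S_{r+1}$.

Return the center $c_r$ from a round with the smallest $D_r$. At most $(s+1)A$ models are acquired, and each uses at least $A-s-1\ge\rho A$ sources. Let $\varepsilon$ be the largest distance between an acquired output and its population minimizer.

**Some round has small spread.** Each $S_r$ has at least $2s+1$ sources, so more than half of them are unbiased. Omitting any unbiased source gives the same pooled distribution, and hence the same population minimizer $\tau_r$.

The corresponding outputs lie within $\varepsilon$ of $\tau_r$. The ball in step 2 therefore has radius at most $2\varepsilon$ and contains one of them, so $\|c_r-\tau_r\|\le3\varepsilon$. If the deleted source is unbiased, it follows that $D_r\le4\varepsilon$. At least one of the $s+1$ deleted sources is unbiased, so $\min_rD_r\le4\varepsilon$.

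**Small spread implies accuracy.** Let $F_{r,a}$ be the population risk of the model that omits $a$ in round $r$, and let $a_0\in S_r$ be unbiased. Counting the weight of each source gives

$$F_P=\sum_{a\in S_r}F_{r,a}-(|S_r|-1)F_{r,a_0}.$$

The minimizer of each $F_{r,a}$ is within $D_r+\varepsilon$ of $c_r$. Therefore

$$\mu\|c_r-\theta\|\le\|\nabla F_P(c_r)\|\le2AM(D_r+\varepsilon).$$

In the selected round, this gives $\|\widehat\theta-\theta\|\le10A(M/\mu)\varepsilon$.

Finally, $\varepsilon^2$ is at most the sum of the squared errors of the models on all nonempty subsets of $[A]$. This bound does not depend on which subsets were chosen, so (A.1) gives $\mathbb E\varepsilon^2=O(m^{-1})$. □
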